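# Beyond Rates: Near-Bayes-Optimal Pareto Active Learning With Dependent Objectives in Few Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noisy evaluations are needed to locate the Pareto set of a function drawn from a multi-output Gaussian process (GP) on a compact metric space. Bounds in terms of information gain or metric dimension do not say how far an algorithm is from optimal. We give a polynomial-time algorithm, Rival $\epsilon$-PAL, and compare it directly with the best possible policy. The prior may be any Hölder GP whose objectives are not perfectly correlated. With high probability, the algorithm returns a set that contains all Pareto optimal designs and only nearly optimal ones. Suppose that some fully sequential policy, of unlimited computational power, solves a slightly stricter version of this task with $n$ evaluations and polynomially small error probability. Then, for any fixed number of objectives, Rival $\epsilon$-PAL needs only a polylogarithmic multiple of $n$ evaluations, and it makes them in polylogarithmically many batches. The proof rests on a revealment inequality for adaptive Gaussian measurements and on a structure theorem for the event that a design is non-dominated.

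## 1 Introduction

Expensive experiments often have several outcomes that matter, and these outcomes are rarely independent. A more potent drug tends to be more toxic, and a faster circuit tends to draw more power. In Pareto active learning (PAL), the outcomes are modeled by a multi-output GP. The learner evaluates designs until it can name the Pareto set up to an accuracy $\boldsymbol\epsilon$.

Nika, Elahi, Ararat and Tekin (2025) analyzed this problem for dependent objectives on a compact metric space. Their algorithm, Adaptive $\epsilon$-PAL, stops once $\sqrt{\gamma_T/T}\lesssim\epsilon$, where $\gamma_T$ is the maximum information gain. It also stops within $\tilde O(\epsilon^{-2-D/\alpha})$ evaluations, where $D$ bounds the dimension and $\alpha$ is the Hölder exponent of the prior. Either budget suffices to learn the function everywhere, which can be exponentially more than the task requires (Proposition 1).

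The real aim is to use as few evaluations as the given prior allows. That minimum is attained by the Bayes-optimal policy, which solves a dynamic program over all future observations. We ask whether an efficient algorithm can approach it, and how much adaptivity this takes.

**Main contribution.** Theorem 1 shows that one efficient algorithm competes with every high-confidence policy, up to a polylogarithmic factor, while using polylogarithmically many batches. The kernels of the objectives may be different, non-stationary, rough or smooth. The correlations between objectives may have either sign. Hence any rate that a competing policy achieves for a particular prior, now or in later work, also holds for our batched algorithm up to logarithms.

There are three main difficulties.

- **A sequential policy can learn where to look.** We prove that its ability to detect a smooth change of the prior is controlled by its *average* reduction of the posterior covariance (Lemmas 4 and 5).
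- **Being non-dominated is a rare, non-convex event, and it can be very thin.** We prove that it is essentially a mixture of pieces, each of which is smooth outside a subspace of polylogarithmic dimension (Lemmas 6–8).
- **The optimal policy is unknown.** We find an explicit potential that some fixed batch must decrease whenever a good policy exists. Such a batch can be found greedily (Lemmas 3, 9 and 10).

**Organization.** Section 2 reviews earlier work and Section 3 states the problem. Section 4 describes the algorithm. Sections 5 and 6 give its sample and computational complexity, and Section 7 concludes. Proofs are in the appendix.

## 2 Related Work

### 2.1 Multi-objective optimization

Auer et al. (2016) and Kone et al. (2023) study Pareto set identification in finite bandits. We use their criterion that the answer contain every optimal arm and only nearly optimal arms. Crépon et al. (2025) and Kone et al. (2024) obtain frequentist optimality for a fixed instance as the error probability tends to zero.

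With GP models, Hernández-Lobato et al. (2016) maximize information about the Pareto set, and Belakaria et al. (2024) design non-myopic policies. We know of no published bound on the ratio between the cost of such a method and the Bayes-optimal cost.

### 2.2 Competing with the optimal policy

Adaptive submodularity (Golovin and Krause, 2011) gives approximation guarantees for greedy policies, also with few rounds (Esfandiari et al., 2021). It requires diminishing returns, which fail here because one observation can make another more valuable.

The closest argument to ours is that of Blanc, Lange and Tan (2021). For a Boolean function of independent bits, they show that querying the most influential bit is competitive with the optimal strategy, with a ratio governed by the total influence. Their proof combines a potential with the inequality of O'Donnell et al. (2005). We follow this plan, but our queries are noisy and correlated, and our events can have influence much larger than their probability.

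Lemma 4 adapts the argument of Schramm and Steif (2010) and the resampling coupling of O'Donnell et al. Lemma 6 is a relative-error counterpart of Nazarov's (2003) anti-concentration inequality. Its proof adds likely violated constraints in the manner of Clarkson (1995). Lemma 3 uses the submodularity ratio of Das and Kempe (2011). Our acquisition function resembles that of Neiswanger et al. (2021), who seek information about the values that an algorithm reads on a posterior sample.

### 2.3 $\epsilon$-Pareto active learning

Table 1 lists the closest guarantees for GP models.

*Table 1: Comparison with related works.*

| Work | Design space | Guarantee | Rounds for $T$ evaluations |
|---|---|---|---|
| Zuluaga et al. (2016) | Finite | Information-type | $T$ |
| Korkmaz et al. (2024) | Finite | Information-type | $T$ |
| Nika et al. (2025) | Compact | Information- and dimension-type | $T$ |
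| Nguyen et al. (2026) | Finite | Information-type | At least $T/m$ |
| This paper | Compact | Polylogarithmic ratio to the best policy | Polylogarithmic |

## 3 Background and formulation

Let $(\mathcal X,d)$ be a compact metric space that can be covered by $Qr^{-D}$ balls of radius $r$ for each $r\in(0,1]$. Any $D$ above the metric dimension is allowed. We write $\Pi_V$ for the orthogonal projection onto a subspace $V$. For symmetric matrices, $\preceq$ is the semidefinite order.

### 3.1 Multi-objective optimization

Let $\boldsymbol f=(f^1,\dots,f^m)$ be continuous. Fix $\boldsymbol\epsilon=(\epsilon^1,\dots,\epsilon^m)$ with $\epsilon=\min_j\epsilon^j\in(0,1]$. The *gap* of a design $a$ is
$$\Delta(a)=\max_{a'\in\mathcal X}\min_{j\in[m]}\frac{f^j(a')-f^j(a)}{\epsilon^j}\ \ge 0 .$$

**Definition 1.** A set $P\subseteq\mathcal X$ is an *$s$-enclosure* if $\{\Delta\le s\}\subseteq P\subseteq\{\Delta<2-s\}$. A $0$-enclosure is called an *enclosure*.

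An enclosure contains the whole Pareto set, and none of its members can be improved by $2\boldsymbol\epsilon$. It is therefore an $\boldsymbol\epsilon$-accurate Pareto set in the sense of Nika et al. (2025).

### 3.2 Prior knowledge on $f$

The function $\boldsymbol f$ is a centered $m$-output GP with a known matrix-valued kernel $\boldsymbol k$. Evaluating $a\in\mathcal X$ returns $\boldsymbol Y_a$, which is $\boldsymbol f(a)$ plus fresh $\mathcal N(0,\sigma^2I_m)$ noise, where $\sigma>0$. We put $\Theta=1+m/\sigma^2$.

**Definition 2.** A *policy* $\pi$ chooses designs sequentially, using past observations and private randomness. It stops after $T_\pi\le\infty$ evaluations and returns a set $P_\pi$. Its error is
$$\mathrm{err}_s(\pi)=\mathbb P(T_\pi<\infty\text{ and }P_\pi\text{ is not an }s\text{-enclosure}).$$

All probabilities include the draw of $\boldsymbol f$.

### 3.3 Information gain

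A *batch* $\mathbf a$ is a finite list of designs, with repetitions allowed. Its observations are denoted by $\boldsymbol Y_{\mathbf a}$. For a non-degenerate vector $X$ that is jointly Gaussian with them,
$$I(\boldsymbol Y_{\mathbf a};X)=\tfrac12\log\det\mathrm{Cov}(X)-\tfrac12\log\det\mathrm{Cov}(X\mid \boldsymbol Y_{\mathbf a}).$$
The maximum information gain is $\gamma_T=\sup_{|\mathbf a|=T}I(\boldsymbol Y_{\mathbf a};\boldsymbol f)$.

We use the standard fact that the posterior after adaptively chosen evaluations is Gaussian, with a covariance that depends only on the designs evaluated.

## 4 Rival $\epsilon$-PAL algorithm

**Intuition.** Suppose that two designs exceed $x$ in the second objective. In the first, they exceed it by $G+0.01G'$ and by $-G+0.01G'$, where $G,G'$ are independent standard Gaussians. Then $x$ is non-dominated only in the thin wedge $|G|<-0.01G'$. A policy that learns $G'>0$ can discard $x$, although it has learned almost nothing about either comparison.

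So comparisons must be studied jointly. Our algorithm draws a function from the posterior and lists the rivals that come closest to dominating $x$. It measures the closeness of each rival relative to the uncertainty left by the rivals already listed. It then seeks information about the whole list.

### 4.1 Modeling

The inputs are $\boldsymbol\epsilon$, a confidence parameter $\delta\in(0,1)$, a margin $s\in(0,1/2]$, and the constant $\kappa$ of Assumption 2 below. Appendix A constructs a net $\mathcal N\subseteq\mathcal X$ with at most $K=\tilde O((s\epsilon)^{-D/\alpha})$ *nodes*. Each design belongs to the *cell* of a nearest node. Set
$$p=\frac{\delta}{8K^2},\qquad \delta_\star=\Big(\frac{\delta}{120K}\Big)^2,\qquad \omega=\frac{s\epsilon}{8},\qquad \nu=\frac{\omega}{\sqrt{2\log(4mK/\delta_\star)}},\qquad L=\Big\lceil C_0\Big(m+\log\frac{K}{\delta\nu}\Big)\Big\rceil,$$
where $C_0$ is a large absolute constant. The remaining parameters are
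$$d_0=5m3^mL^2,\qquad N=d_0L,\qquad \eta=\frac1{2\cdot10^5\,m3^mL^{9/2}},\qquad \beta=\frac{12L\sqrt{m/\kappa}}{\eta},$$
$$B=N\beta,\qquad M=11NL,\qquad \iota_0=(56B)^{-8}M^{-2},\qquad H=\lceil128\,mNL/\iota_0\rceil .$$

We work with the jittered values $g^j(x)=f^j(x)+\nu\xi^j_x$ for $x\in\mathcal N$. The $\xi_x^j$ are independent standard Gaussians that are never observed. A subscript $t$, as in $\mathbb P_t$, $\mathbb E_t$, $\mathrm{Cov}_t$ and $I_t$, refers to the posterior after $t$ batches. We put $\Sigma_t=\mathrm{Cov}_t(g)$.

For nodes $y\ne x$, let
$$\ell_y^j=g^j(y)-g^j(x)-s\epsilon^j/2 .$$
We say that $y$ *beats* $x$ if $\ell^j_y>0$ for all $j$. Define the events
$$A_x=\{\text{no node beats }x\},\qquad W_{x,z}=\{g^j(z)-g^j(x)\ge(2-s/2)\epsilon^j\text{ for all }j\}.$$
For $S\subseteq\mathcal N\setminus\{x\}$, write $g_{x,S}=(g^j(y)-g^j(x))_{y\in S,\,j\in[m]}$.

Initially, every ordered pair $(x,z)$ of distinct nodes is *open*. A closed pair is never reopened.

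### 4.2 Discarding phase

If $x$ has an open pair $(x,z)$ and $\mathbb P_t(A_x)\le p$, then $x$ is discarded and all pairs $(x,\cdot)$ are closed.

### 4.3 $\epsilon$-Covering phase

An open pair $(x,z)$ is closed if $\mathbb P_t(W_{x,z})\le p$. In both phases, a test may go either way when the probability lies in $(p,2p]$.

### 4.4 Scanning/evaluating phase

Batches are grouped into *epochs*. At the start of an epoch, we freeze the current covariance and call it $\Sigma$. For $y\notin R\cup\{x\}$, let $\varsigma^j_y(R)$ be the conditional standard deviation of $g^j(y)-g^j(x)$ given $g_{x,R}$, computed from $\Sigma$. The jitter ensures that $\varsigma^j_y(R)\ge\nu$.

**Definition 3 (Scan).** Given $g$ and a node $x$, start with empty lists $R$ and $R'$. Repeat the following at most $N$ times.

1. Give a stop symbol the weight $e^{-L}$. Give each node $y\notin R\cup\{x\}$ the weight
$$w_y(g,R)=\exp\Big(\beta\min\Big\{0,\ \min_j \ell^j_y/\varsigma_y^j(R)\Big\}\Big).$$
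2. Make two independent draws, with probabilities proportional to the weights.
3. If the second draw is a node, append it to $R'$.
4. If the first draw is a node, append it to $R$. Otherwise halt.

The scan *clears* $x$ if it halts at the stop symbol and no member of $R$ beats $x$. We denote this event by $C_x$.

The value of a batch is
$$J_t(\mathbf a)=\sum_{(x,z)\text{ open}}\ \sum_S\mathbb P_t\big(C_x,\ R\cup R'\cup\{z\}=S\big)\,I_t(\boldsymbol Y_{\mathbf a};g_{x,S}).$$
A batch of size $b$ is built greedily. Each new design maximizes the resulting value of $J_t$ over $\mathcal X$, up to an additive error $\iota_0p/(64b)$.

### 4.5 Termination

> **Algorithm 1: Rival $\epsilon$-PAL**
>
> For $b=1,2,4,\dots$, run $L$ epochs. In each epoch, freeze $\Sigma$ and repeat the following $H$ times.
>
> 1. Run the discarding and $\epsilon$-covering phases.
> 2. If no pair is open, return the union of the cells of the nodes that were not discarded.
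> 3. Build a batch of size $b$ greedily for $J_t$, evaluate it, and update the posterior.

## 5 Sample complexity bounds

The first assumption is that of Nika et al. (2025).

**Assumption 1.** There are $C_{\boldsymbol k}>0$ and $\alpha\in(0,1]$ such that $\mathrm{Var}\,f^j(a)\le1$ and $\mathrm{Var}(f^j(a)-f^j(a'))\le C_{\boldsymbol k}^2\,d(a,a')^{2\alpha}$ for all $j,a,a'$.

**Assumption 2.** There is $\kappa\in(0,1]$ such that $\mathrm{Var}(\sum_jU^j)\ge\kappa\sum_j\mathrm{Var}(U^j)$ whenever each $U^j$ is a finite linear combination of values of $f^j$.

For $m=2$, this says that the maximal correlation between the objectives is at most $1-\kappa$. Independent objectives have $\kappa=1$. The assumption also holds for every coregionalization model $\boldsymbol k=\sum_{i=1}^q k_iB_i$ with arbitrary scalar kernels $k_i$ and positive definite matrices $B_i$. In that case, take $\kappa$ to be the least eigenvalue among the correlation matrices of the $B_i$.

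**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $\Lambda=HL$. Then $\Lambda\le C^m\kappa^{-4}L^{81}$ for an absolute constant $C$, and $L=O(m+\log\frac1{s\epsilon\delta})$.*

*(i) The probability that Rival $\epsilon$-PAL returns a set that is not an enclosure is at most $\delta$.*

*(ii) Let $\pi$ be any policy with $\mathrm{err}_s(\pi)\le\delta_\star$, and let $n\ge1$ be any integer. With probability at least $1-2\,\mathbb P(T_\pi>n)-\delta$, Rival $\epsilon$-PAL stops after at most*
$$4\Lambda\Theta n\ \text{ evaluations, made in at most }\ \Lambda\log_2(4\Theta n)\ \text{ batches.}$$

*Sketch of the proof.* Imagine running $\pi$ under our current posterior, and fix an open pair $(x,z)$.

If $\pi$ usually keeps $x$, it must behave differently on $W_{x,z}$. It therefore learns something about $g(z)-g(x)$. If $\pi$ usually drops $x$, it must behave differently on $A_x$. The scan splits most of $A_x$ into pieces that are smooth except along the listed comparisons. The revealment inequality then shows that $\pi$ learns something about a typical list, even though that list is drawn independently of its run.

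Hence some fixed batch of size $n$ has a large value $J_t$, and so does the greedy batch. This value is paid out of a bounded log-determinant potential. It follows that the expected number of open pairs $(x,z)$ for which $A_x$ holds is halved in each epoch.

**Remark 1.** The algorithm knows neither $\pi$ nor $n$, and $\pi$ may evaluate anywhere in $\mathcal X$. The competitor is held to a stricter standard in two ways. It needs a margin $s$, which may be any fixed power of $\epsilon/2$ at a constant-factor cost in $L$. Its error must also be at most $\delta_\star$, which is polynomial in $s\epsilon\delta$. For confidence-bound methods, the latter requirement only changes logarithmic factors.

The next result recovers both earlier bounds and shows that the improvement can be exponential.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, and take $s=1/2$.*

*(a) If $256(1+\sigma^2)\gamma_n\log(4mK/\delta_\star)\le n\epsilon^2$, then the bounds of Theorem 1(ii) hold for this $n$ with probability at least $1-\delta$.*

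*(b) We have $\gamma_T=O(T^{D/(D+2\alpha)}\log T)$. Hence (a) applies with some $n=\tilde O(\epsilon^{-2-D/\alpha})$, and the number of batches is polylogarithmic with probability at least $1-\delta$.*

*(c) There is a fixed prior with dependent objectives for which both earlier bounds are $\Omega(\epsilon^{-2})$, while Rival $\epsilon$-PAL stops after $\mathrm{polylog}(1/(\epsilon\delta))$ evaluations with probability at least $0.9-\delta$.*

**Remark 2.** The bound on $\gamma_T$ uses only Assumption 1 and a standard finite-rank argument (compare Vakili et al., 2021). It shows that the information-type bound implies the dimension-type bound up to logarithms. In particular, the linear growth of $\gamma_T$ in Proposition 1 of Nika et al. (2025) cannot occur for a fixed Hölder kernel on a compact space of finite metric dimension.

## 6 Computational complexity analysis

We count real arithmetic operations, elementary functions, kernel evaluations and Gaussian samples. We assume that nets of $\mathcal X$ can be listed.

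**Modeling.** The posterior of $g$ is computed by linear algebra.

**Discarding and $\epsilon$-covering.** Estimate each probability to within $p/2$ from posterior samples, and compare the estimate with $3p/2$.

**Scanning/evaluating.** One scan takes polynomial time. The value $J_t(\mathbf a)$ is the expectation of a quantity in $[0,K^2mNL]$ that can be computed from a posterior sample and its scans. By Hoeffding's inequality, polynomially many samples give the required accuracy.

Replacing a design $a$ by $a'$ changes each entry of any conditional covariance of $\boldsymbol f(a)$ by at most $2C_{\boldsymbol k}d(a,a')^\alpha$. It therefore changes $J_t$ by at most $2K^2m^2\sigma^{-2}C_{\boldsymbol k}d(a,a')^\alpha$. So each greedy step can be carried out on a net of polynomial size.

Choose the sample sizes so that all estimates in the $t$-th round are accurate except with probability $\delta/(8t^2)$. With probability at least $1-\delta/4$, the run then coincides with one that meets all tolerances of Section 4. Theorem 1 includes this failure probability.

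For fixed $m$ and $D/\alpha$, the running time is polynomial in $1/(s\epsilon\delta\kappa)$, $\Theta$ and the number of evaluations. For finite $\mathcal X$, one can instead take $\mathcal N=\mathcal X$. The time is then polynomial in $|\mathcal X|$, and no Hölder condition is needed.

## 7 Conclusion

For Pareto active learning with dependent GP objectives, unlimited computation and full adaptivity together save at most a polylogarithmic factor, in the sense of Theorem 1.

The result has limits. The exponent of the logarithm is large, and we make no claim about practical performance. We do not cover $\kappa=0$, which can occur when the objectives mix latent processes of different smoothness. We also do not compete with policies that have constant error probability, or with policies that return only a sparse cover of the Pareto set.

# Appendix

## A Discretization of the design space

Under Assumption 1, $\boldsymbol f$ has a continuous version. Dudley's entropy bound and the Borell–TIS inequality (Adler and Taylor, 2007, Sections 1.3 and 2.1) give a constant $C_1=C_1(Q,D,\alpha,C_{\boldsymbol k})$ with the following property. For $r,u\in(0,1]$, with probability at least $1-u$,
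$$\max_j\sup_{d(a,a')\le r}|f^j(a)-f^j(a')|\le C_1r^\alpha\sqrt{\log\frac{2m}{ru}}.\tag{1}$$

Put $K=\max\{2,\lceil Qr^{-D}\rceil\}$ and $u=\delta_\star/2$. Let $r\le1$ be the largest power of $1/2$ for which the right side of (1) is at most $\omega$. Let $\mathcal N$ be an $r$-net with at most $K$ nodes. Then $K=\tilde O((s\epsilon)^{-D/\alpha})$ and $L=O(m+\log\frac1{s\epsilon\delta})$.

Let $\mathcal G$ be the event that the left side of (1) is at most $\omega$ and that $|\nu\xi^j_x|\le\omega$ for all $x,j$.

**Lemma 1.** *We have $\mathbb P(\mathcal G^c)\le\delta_\star$. On $\mathcal G$, the following hold for every design $a$ in the cell of a node $x$.*

1. *If $\Delta(a)=0$, then $A_x$ holds. If $A_x$ holds, then $\Delta(a)\le s$.*
2. *If $\Delta(a)\ge2$, then some $W_{x,z}$ holds. If some $W_{x,z}$ holds, then $\Delta(a)\ge2-s$.*

*Proof.* The probability bound follows from (1) and the Gaussian tail bound. On $\mathcal G$ we have $|f^j(a)-g^j(x)|\le2\omega$ throughout each cell. Hence the gap of $x$, computed from $g$ on $\mathcal N$, is within $4\omega/\epsilon=s/2$ of $\Delta(a)$. This gap is at most $s/2$ exactly on $A_x$, and it is at least $2-s/2$ exactly on $\bigcup_zW_{x,z}$. ∎

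## B The proof of Theorem 1

We take $C_0$ large enough that
$$L\ge\max\{10,\ m,\ 3\log(12/\nu)\},\qquad NK\le e^{L/4},\qquad e^{-L/2}\le p/1000,\qquad 2^{-L}K^2/p\le\delta/4 .$$
These inequalities are used without further comment.

### B.1 Preliminary results

**Lemma 2.** *For every $t$ there is a positive definite matrix $\Sigma^\circ$, block diagonal with one block per objective, such that $\Sigma^\circ\preceq\Sigma_t\preceq(m/\kappa)\Sigma^\circ$.*

*Proof.* Regard the evaluated designs as fixed, and let $\boldsymbol Y$ be the observations. Then $c^{\mathsf T}\Sigma_tc=\min_e\mathrm{Var}(c^{\mathsf T}g-e^{\mathsf T}\boldsymbol Y)$.

Compare with the model that has the same kernels $k^{jj}$ but independent objectives. By Assumption 2 and Cauchy–Schwarz, each variance in the minimum lies between $\kappa$ and $m$ times its value in that model. The posterior covariance in that model is block diagonal. Take $\Sigma^\circ$ to be $\kappa$ times this covariance. ∎

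**Lemma 3.** *If $b\ge\Theta n$, the greedy batch has value at least $\frac12\sup_{|\mathbf a^*|\le n}J_t(\mathbf a^*)-\iota_0p/64$.*

*Proof.* Fix a target $X=g_{x,S}$ and a partial batch $\mathbf a$, and condition on $\boldsymbol Y_{\mathbf a}$. Let $e(a)=\operatorname{tr}\mathrm{Cov}(\mathbb E[\boldsymbol f(a)\mid X])$. We have $\mathrm{Cov}(\boldsymbol Y_{\mathbf a^*}\mid X)\succeq\sigma^2I$ and $\mathrm{Cov}(\boldsymbol Y_a)\preceq(m+\sigma^2)I$. The inequalities $\log(1+u)\le u\le-\log(1-u)$ then give
$$I(\boldsymbol Y_{\mathbf a^*};X)\le\sum_{a\in\mathbf a^*}\frac{e(a)}{2\sigma^2},\qquad I(\boldsymbol Y_a;X)\ge\frac{e(a)}{2(m+\sigma^2)}.$$
By monotonicity and the chain rule for information,
$$J_t(\mathbf a^*)-J_t(\mathbf a)\le\Theta\sum_{a\in\mathbf a^*}\big(J_t(\mathbf a,a)-J_t(\mathbf a)\big).$$
So each greedy step multiplies $J_t(\mathbf a^*)-J_t(\mathbf a)$ by at most $1-1/(\Theta n)$, up to the additive tolerance. Iterate $b$ times and use $e^{-1}<1/2$. ∎

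### B.2 What an adaptive policy can detect

In this subsection $\theta$ is a standard Gaussian vector and $\mathcal T$ is a random transcript. We assume that, given $\mathcal T$, the law of $\theta$ is $\mathcal N(\mu,I-\Gamma)$ with $0\preceq\Gamma\prec I$. We put $\bar\Gamma=\mathbb E\Gamma$, and $E$ denotes any event determined by $\mathcal T$.

**Lemma 4 (Revealment).** *Let $F>0$ satisfy $\mathbb EF(\theta)=1$, and let $\log F$ be $B$-Lipschitz with gradient $v$. Then*
$$|\mathbb E[F\mathbf 1_E]-\mathbb P(E)|\le2(B^2\mathcal E)^{1/4},\qquad\text{where }\ \mathcal E=\mathbb E[F\,v^{\mathsf T}\bar\Gamma v].$$

*Proof.* Let $\theta'=\theta-\mu+\Gamma^{1/2}\xi$, where $\xi$ is a fresh standard Gaussian vector. Then $\theta'$ is standard Gaussian and independent of $\mathcal T$.

Expand $G=\sqrt F=\sum_iG_i$ into its Hermite components. Let $g_i$ be the symmetric tensor of the leading form of $G_i$, so that $\|G_i\|_2^2=i!\,|g_i|^2$.

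Condition on $(\mathcal T,\xi)$. Both $G_i(\theta)$ and $G_i(\theta')$ are polynomials in the residual $\theta-\mu\sim\mathcal N(0,I-\Gamma)$, and they have the same leading form. So they have the same projection $\tilde G_i$ onto the $i$-th Wiener chaos of the residual. Its conditional second moment is $i!\langle g_i,(I-\Gamma)^{\otimes i}g_i\rangle$.

Apply Pythagoras' theorem, and then the inequality $1-\prod_l(1-\gamma_l)\le\sum_l\gamma_l$ to the eigenvalues of $\Gamma$. This gives
$$\mathbb E(G_i(\theta)-\tilde G_i)^2=i!\,\mathbb E\big\langle g_i,(I-(I-\Gamma)^{\otimes i})g_i\big\rangle\le i\cdot i!\,\big\langle g_i,(\bar\Gamma\otimes I^{\otimes(i-1)})g_i\big\rangle=\mathbb E[\nabla G_i^{\mathsf T}\bar\Gamma\nabla G_i].$$
The same bound holds for $\theta'$. The right sides sum over $i$ to $\mathbb E[\nabla G^{\mathsf T}\bar\Gamma\nabla G]=\mathcal E/4$. Also, $\sum_ii\|G_i\|_2^2=\mathbb E|\nabla G|^2\le B^2/4$.

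Split the expansion at any real $h>0$, and apply Cauchy–Schwarz to the degrees $1\le i\le h$. We obtain
$$\|G(\theta)-G(\theta')\|_2\le\sqrt{h\mathcal E}+B/\sqrt h .$$
The infimum over $h$ is $2(B^2\mathcal E)^{1/4}$. Finally,
$$|\mathbb E[F\mathbf 1_E]-\mathbb P(E)|=|\mathbb E[(F(\theta)-F(\theta'))\mathbf 1_E]|\le\tfrac12\mathbb E|F(\theta)-F(\theta')|\le\|G(\theta)-G(\theta')\|_2 .\qquad∎$$

We next allow $F$ to be arbitrary along a subspace.

**Lemma 5.** *Let $F(\theta)=\phi(\Pi_V\theta)\psi(\theta)$ with $\phi\ge0$, $\psi>0$ and $\mathbb EF=1$. Suppose that $\log\psi$ is $B$-Lipschitz along $V^\perp$, and let $v$ be its gradient along $V^\perp$. Suppose also that $1+\mathbb E[F|\Pi_V\theta|^2]\le M$. If*
$$\iota:=\operatorname{tr}(\Pi_V\bar\Gamma)+B^{-2}\,\mathbb E[F\,v^{\mathsf T}\bar\Gamma v]\le\iota_0,$$
*then $|\mathbb E[F\mathbf 1_E]-\mathbb P(E)|\le1/8$.*

*Proof.* Use block notation for $V\oplus V^\perp$. Let $\mathbb P^w$ be the conditional law given $\Pi_V\theta=w$. By Bayes' rule, the density of $\mathcal T$ under $\mathbb P^w$ relative to $\mathbb P$ is the ratio $\rho$ of the densities of $\mathcal N(\mu_V,I-\Gamma_{VV})$ and $\mathcal N(0,I)$ at $w$.

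Put $u^2=\operatorname{tr}\Gamma_{VV}+|\mu_V|^2$. The law of total variance gives $\mathbb Eu^2=2\operatorname{tr}(\Pi_V\bar\Gamma)\le2\iota$. If $u\le1/2$, then
$$\log\rho\ge\tfrac12|w|^2-\tfrac12(1+u)(|w|+u)^2\ge-2u(1+|w|^2).$$
Hence $(1-\rho)_+\le2u(1+|w|^2)$, which is also true when $u>1/2$. The total variation distance between the laws of $\mathcal T$ under $\mathbb P^w$ and $\mathbb P$ is therefore at most
$$\tau(w)=3(1+|w|^2)\sqrt\iota .$$

Under $\mathbb P^w$, the vector $\Pi_{V^\perp}\theta$ is standard Gaussian. Given $\mathcal T$, it is Gaussian with covariance $I-\Gamma'$, where
$$\Gamma'=\Gamma_{\perp\perp}+\Gamma_{\perp V}(I-\Gamma_{VV})^{-1}\Gamma_{V\perp}\preceq\Gamma_{\perp\perp}+2\operatorname{tr}(\Gamma_{VV})\,I .$$
If $\operatorname{tr}\Gamma_{VV}\le1/2$, this inequality follows from $\Gamma_{V\perp}\Gamma_{\perp V}\preceq(\Gamma^2)_{VV}\preceq\Gamma_{VV}$. Otherwise it follows from $\Gamma'\preceq I$. Since $0\preceq\Gamma'\preceq I$, we get
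$$\mathbb E^w\Gamma'\preceq\bar\Gamma_{\perp\perp}+(2\iota+\tau(w))I .$$

Apply Lemma 4 under $\mathbb P^w$ to the density $\psi/\mathbb E^w\psi$. Then average over $w$, distributed as under $F\,d\mathbb P$, and use Jensen's inequality. This yields
$$|\mathbb E[F\mathbf 1_E]-\mathbb P(E)|\le3M\sqrt\iota+2B(3\iota+3M\sqrt\iota)^{1/4}\le7B(M^2\iota)^{1/8}\le1/8 .\qquad∎$$

We will verify the moment condition as follows. Suppose that $F=F_0/\mathbb EF_0$ with $0\le F_0\le1$, that $\mathbb EF_0\ge e^{-2NL}$, and that $\dim V\le mN$. Jensen's inequality gives
$$1+\mathbb E[F|\Pi_V\theta|^2]\le1+4\log\frac{\mathbb Ee^{|\Pi_V\theta|^2/4}}{\mathbb EF_0}\le1+2mN+8NL\le M.\tag{2}$$

### B.3 A non-dominated design has few rivals

The next lemma says that a polytope of non-negligible Gaussian measure is thin in only a few directions. The main error term is relative to the measure of the polytope.

**Lemma 6.** *Let $\theta$ be standard Gaussian, and let $\mathcal C=\{\langle u_i,\theta\rangle\le b_i\text{ for all }i\}$ have at most $e^L$ constraints. There is a subspace $U$ of dimension at most $5L$ such that, for all $\zeta\ge0$,*
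$$\mathbb P\big(\mathcal C,\ \exists i:\langle u_i,\theta\rangle>b_i-\zeta\operatorname{dist}(u_i,U)\big)\le640\,\zeta L^3\,\mathbb P(\mathcal C)+e^{-L}.$$

*Proof.* We may assume that $\mathbb P(\mathcal C)\ge e^{-L}$. Put $\lambda=1/(20L)$. Write $\theta=\sqrt{1-\lambda^2}\,X+\lambda\xi$, where $X$ and $\xi$ are independent standard Gaussian vectors. For a subspace $U$, let
$$\theta_U=\sqrt{1-\lambda^2}\,X+\lambda\Pi_U\xi .$$

Reveal $X$ and start from $U=\{0\}$. While some $i$ satisfies $\langle u_i,\theta_U\rangle>b_i-\frac\lambda2\operatorname{dist}(u_i,U)$, add the first such $u_i$ to $U$ and reveal $\Pi_U\xi$.

Given the past, the chosen constraint is violated by $\theta$ with probability at least $\mathbb P(\mathcal N(0,1)\ge1/2)>0.3$. Whether it is violated is known after the step. So the probability that $\mathcal C$ holds and $5L$ steps occur is at most $0.7^{5L}\le e^{-L}/2$. The procedure therefore halts in fewer than $5L$ steps with probability at least $e^{-L}/2$.

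There are at most $e^{6L^2}$ index sequences of length below $5L$. Hence there is a *deterministic* subspace $U$, of dimension at most $5L$, such that
$$\mathbb P\big(\forall i:\langle u_i,\theta_U\rangle\le b_i-\tfrac\lambda2\operatorname{dist}(u_i,U)\big)\ge e^{-7L^2}.$$

For this $U$, the vector $\theta^*=\theta_U+(1-\sqrt{1-\lambda^2})\Pi_{U^\perp}X$ is standard Gaussian. Except with probability $e^{L-25L^2/2}$, all $i$ satisfy
$$\langle u_i,\theta^*-\theta_U\rangle\le5L\lambda^2\operatorname{dist}(u_i,U)=\tfrac\lambda4\operatorname{dist}(u_i,U).$$

Define $h(\zeta)=\mathbb P(\forall i:\langle u_i,\theta\rangle\le b_i-\zeta\operatorname{dist}(u_i,U))$. We have shown that $h(\lambda/4)\ge e^{-8L^2}$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $h$ is log-concave. For $\zeta\le\lambda/4=1/(80L)$, it follows that
$$h(\zeta)\ge h(0)\,h(\lambda/4)^{80L\zeta}\ge(1-640\zeta L^3)\,h(0).$$
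For larger $\zeta$ the claim is trivial. ∎

The event $A_x$ is not convex, but it is a polytope in each objective when the others are fixed. The next lemma combines these sections.

**Lemma 7.** *Let $\theta=(\theta^1,\dots,\theta^m)$ be standard Gaussian. For at most $K$ indices $y$, let $\ell_y^j=\langle u^j_y,\theta\rangle-b_y^j$, where $u_y^j$ is supported on block $j$. Let $A$ be the event that no $y$ has $\ell^j_y>0$ for all $j$. Call $\theta$ deep if there is a subspace $U$ of dimension at most $d_0$ such that*
$$\text{for every $y$ there is $j$ with }\ \ell^j_y(\theta)\le-\eta\operatorname{dist}(u_y^j,U).$$
*Then $\mathbb P(A,\ \theta\text{ is not deep})\le\mathbb P(A)/8+e^{-L/2}$.*

*Proof.* Fix all blocks except block $j$. The section of $A$ is a polytope, with the constraint $\ell_y^j\le0$ for each $y$ whose other forms are all positive. Let $U_j$ be the subspace of block $j$ that Lemma 6 assigns to this polytope. It depends only on the other blocks.

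Put $\lambda=5\eta$. A *move* in block $j$ replaces $\theta^j$ by
$$\Pi_{U_j}\theta^j+\Pi_{U_j^\perp}\big(\sqrt{1-\lambda^2}\,\theta^j+\lambda\xi\big),$$
where $\xi$ is fresh. A move preserves the law of $\theta$. It changes $\ell^j_y$ by
$$\operatorname{dist}(u_y^j,U_j)\big(\lambda Z_y-(1-\sqrt{1-\lambda^2})Z_y'\big).$$
Here $Z_y$ and $Z'_y$ are the coordinates of $\xi$ and $\theta^j$ in the direction of $\Pi_{U_j^\perp}u_y^j$, and we set them to zero if this vector vanishes. Otherwise both are standard Gaussian.

Call the move *wild* if some $|Z_y|$ or $|Z_y'|$ exceeds $2\sqrt L$. This has probability at most $e^{-L}$. By Lemma 6 with $\zeta=4\lambda\sqrt L$, the probability that a move is not wild, starts in $A$ and leaves $A$ is at most $2560\lambda L^{7/2}\,\mathbb P(A)+e^{-L}$.

A *sweep* consists of moves in blocks $1,\dots,m$, in this order. Run $3^mL$ sweeps independently, each starting from the same $\theta$. By a union bound, the probability that $\theta\in A$ and that some move is wild or some sweep ends outside $A$ is at most
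$$\mathbb P(A)/8+2m3^mLe^{-L}.\tag{3}$$

Now fix $\theta$ and $y$. Just before move $j$ of a sweep, block $j$ still has its original value. Say that the move *succeeds* for $y$ if at least one of the following holds:

- (a) $\ell_y^j(\theta)\le-\eta\operatorname{dist}(u_y^j,U_j)$;
- (b) $|Z'_y|>2\sqrt L$;
- (c) $\ell_y^j>0$ after the move.

Conditions (a) and (b) are determined before the move. If both fail, then (c) holds when the distance is zero, and also when $Z_y\ge0.4$, because $2\lambda\sqrt L\le0.2$. So each move succeeds with conditional probability at least $1/3$. Except with probability $Ke^{-L}$, every $y$ has a sweep in which all $m$ moves succeed.

Suppose that this happens, that $\theta\in A$, and that the event in (3) does not occur. In the successful sweep for $y$, condition (b) never holds. Condition (c) cannot hold for every $j$, since the sweep ends in $A$. So (a) holds for some $j$.

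Let $U$ be the sum of all subspaces used in all sweeps. Its dimension is at most $5L\cdot m3^mL=d_0$, and it shows that $\theta$ is deep. The additive errors sum to at most $e^{-L/2}$. ∎

Fix a node $x$. Let $c_y^j$ be the vector that represents the linear functional $g\mapsto g^j(y)-g^j(x)$, and let $V_S=\operatorname{span}\{c_y^j:y\in S,\ j\in[m]\}$. Write $\operatorname{dist}_\Sigma$ for distance in the norm $(c^{\mathsf T}\Sigma c)^{1/2}$. Then $\varsigma_y^j(R)=\operatorname{dist}_\Sigma(c_y^j,V_R)$.

**Lemma 8.** *(a) For every $g\notin A_x$, the scan clears $x$ with probability at most $p/1000$.*

*(b) If an epoch starts at time $t$, then $\mathbb P_t(A_x\setminus C_x)\le\mathbb P_t(A_x)/8+p/500$.*

*Proof.* (a) Some node $y$ beats $x$. To clear $x$, the scan must halt while $y\notin R$. At such a step $y$ has weight $1$, so the halting probability is at most $e^{-L}$. There are at most $N$ steps.

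(b) By Lemma 2, we can write $g=g'+(\Sigma^\circ)^{1/2}\theta$, where $\theta$ is standard Gaussian and independent of $g'$. Apply Lemma 7 conditionally on $g'$, and put $\eta'=\eta\sqrt{\kappa/m}$. Outside a subset of $A_x$ of probability at most $\mathbb P_t(A_x)/8+e^{-L/2}$, every $g\in A_x$ admits a subspace $U$ of dimension at most $d_0$ such that
$$\text{for every $y$ there is $j$ with }\ \ell_y^j\le-\eta'\operatorname{dist}_\Sigma(c_y^j,U).\tag{4}$$

Fix such a $g$. The probability that the scan ever appends to $R$ a node of weight at most $e^{-3L}$ is at most $NKe^{-2L}$. It remains to show that it cannot append $N$ nodes $y_1,\dots,y_N$ that all have larger weight.

Suppose that it does. Let $c_i$ be the vector that (4) provides for $y_i$, and let $h_i=\operatorname{dist}_\Sigma(c_i,\operatorname{span}(c_1,\dots,c_{i-1}))$. The corresponding standard deviation $\varsigma$ in the scan satisfies $\nu\le\varsigma\le h_i$. A weight above $e^{-3L}$ forces $\ell/\varsigma>-3L/\beta=-\eta'/4$. Together with (4), this gives $\operatorname{dist}_\Sigma(c_i,U)\le h_i/4$.

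Work in the inner product given by $\Sigma$. Consider the linear map that multiplies $U$ by $\nu/12$ and fixes $U^\perp$. Each $c_i$ has norm at most $3$, so its image has norm at most $h_i/4+\nu/4\le h_i/2$. The vectors $c_i$ span a parallelepiped of volume $\prod_ih_i$, and the map multiplies this volume by at least $(\nu/12)^{d_0}$. Hadamard's inequality gives $(\nu/12)^{d_0}\le2^{-N}$. This contradicts $N=d_0L$. ∎

### B.4 Key results that hold in "good" rounds

Fix $\pi$ and $n$ as in Theorem 1. For the analysis only, run $\pi$ on the same $\boldsymbol f$, with its own noise and randomness.

Let $\mathrm{Err}$ be the event that $\pi$ stops and makes one of two mistakes at some node $x$: it omits $x$ although $A_x$ holds, or it keeps $x$ although some $W_{x,z}$ holds. By Lemma 1, $\mathbb P(\mathrm{Err})\le2\delta_\star$. Call round $t$ *good* if
$$\mathbb P_t(T_\pi>n)\le1/2\qquad\text{and}\qquad\mathbb P_t(\mathrm{Err})\le p/200 .$$

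From now on, "open" means open after the discarding and covering phases of the current round. Thus $\mathbb P_t(A_x)>p$ and $\mathbb P_t(W_{x,z})>p$ for every open pair.

**Lemma 9.** *In a good round with $b\ge\Theta n$, the chosen batch $\mathbf a_t$ satisfies*
$$J_t(\mathbf a_t)\ge\frac{\iota_0}8\sum_{(x,z)\text{ open}}\Big(\mathbb P_t(C_x)-\frac p4\Big).$$

*Proof.* Work under $\mathbb P_t$, and write $g=\mathbb E_tg+\Sigma_t^{1/2}\theta$. Let $\mathcal T$ consist of the randomness of $\pi$ and its first $\min\{T_\pi,n\}$ observations. This is the setting of Section B.2, and $\Gamma$ is a function of the list $\mathbf a_\pi$ of designs in $\mathcal T$.

For an open pair $(x,z)$, let $\Pi(S)$ be the projection onto $\Sigma_t^{1/2}V_S$. We claim that
$$\mathbb E_t\Big[\mathbf 1_{C_x}\operatorname{tr}\big(\Pi(R\cup R'\cup\{z\})\,\bar\Gamma\big)\Big]\ge\frac{\iota_0}2\Big(\mathbb P_t(C_x)-\frac p8\Big).\tag{5}$$
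Since the round is good, at least one of the following two cases applies.

**Case 1: the event $E=\{T_\pi\le n,\ x\in P_\pi\}$ has probability at least $1/4$.**

Suppose that $\operatorname{tr}(\Pi(\{z\})\bar\Gamma)\le\iota_0$. Apply Lemma 5 and (2) to the normalized indicator of $W_{x,z}$, with $\psi=1$. We get $\mathbb P_t(E\cap W_{x,z})\ge p/8$. This is impossible, because $E\cap W_{x,z}\subseteq\mathrm{Err}$. So the trace exceeds $\iota_0$, and (5) follows.

**Case 2: the event $E=\{T_\pi\le n,\ x\notin P_\pi\}$ has probability at least $1/4$.**

Fix a list $R=(y_1,\dots,y_r)$ with $r<N$, and let $R_i$ be its first $i$ entries. Given $g$, the probability that the scan clears $x$ with exactly this list is $F_R=\phi\psi$, where
$$\phi=\mathbf 1\{\text{no }y_i\text{ beats }x\}\,e^{-L}\prod_{i=1}^rw_{y_i}(g,R_{i-1}),\qquad \psi=\prod_{i=0}^r\Big(e^{-L}+\sum_{y\notin R_i\cup\{x\}}w_y(g,R_i)\Big)^{-1}.$$
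The factor $\phi$ depends only on the projection of $\theta$ onto $V=\Sigma_t^{1/2}V_R$.

Let $q_i(y)$ be the probability of drawing $y$ when the current list is $R_i$. Almost everywhere, the gradient of $\log\psi$ along $V^\perp$ is
$$v=-\beta\sum_{i=0}^r\sum_yq_i(y)\,u_{i,y},$$
where $u_{i,y}$ is either $0$ or $\Pi_{V^\perp}\Sigma_t^{1/2}c_y^j/\varsigma_y^j(R_i)$ for some $j$.

Since $\Sigma_t\preceq\Sigma$ and $V_{R_i}\subseteq V_R$, we have $|u_{i,y}|\le1$. Hence $|v|\le N\beta=B$. Moreover, $u_{i,y}$ lies in the range of $\Pi(R\cup\{y\})$. The second draw at that step has law $q_i$, independently of the first. Convexity therefore gives
$$v^{\mathsf T}\bar\Gamma v\le B^2\,\mathbb E_t\big[\operatorname{tr}(\Pi(R\cup R')\bar\Gamma)\ \big|\ g,\ C_x,\ R\big].$$
So the quantity $\iota$ of Lemma 5, computed for the density $F_R/\mathbb E_tF_R$, satisfies
$$\iota_R\le2\,\mathbb E_t\big[\operatorname{tr}(\Pi(R\cup R')\bar\Gamma)\ \big|\ C_x,\ R\big].\tag{6}$$

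Call $R$ *light* if $\mathbb E_tF_R<e^{-2NL}$. There are at most $K^N$ lists, so the light ones have total mass at most $e^{-L}$.

Call $R$ *quiet* if it is not light and $\iota_R\le\iota_0$. For a quiet list, Lemma 5 and (2) give $\mathbb E_t[F_R\mathbf 1_E]\ge\mathbb E_tF_R/8$. Now $E\cap A_x\subseteq\mathrm{Err}$, and Lemma 8(a) bounds the contribution of the complement of $A_x$. Hence
$$\sum_{R\text{ quiet}}\mathbb E_tF_R\le8\,\mathbb P_t(E\cap C_x)\le8\Big(\frac p{200}+\frac p{1000}\Big).$$
Light and quiet lists thus have total mass at most $p/8$. All other lists have $\iota_R>\iota_0$, so (6) proves (5).

**Conclusion.** For any batch $\mathbf a$, let $I-\Gamma(\mathbf a)$ be the covariance of $\theta$ given $\boldsymbol Y_{\mathbf a}$. With $V=\Sigma_t^{1/2}V_S$,
$$I_t(\boldsymbol Y_{\mathbf a};g_{x,S})=-\tfrac12\log\det(I-\Gamma(\mathbf a)_{VV})\ge\tfrac12\operatorname{tr}(\Pi(S)\Gamma(\mathbf a)).$$
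The weights in $J_t$ do not depend on $\mathbf a$, and $\bar\Gamma=\mathbb E_t\Gamma(\mathbf a_\pi)$. By (5),
$$\sup_{|\mathbf a|\le n}J_t(\mathbf a)\ge\mathbb E_tJ_t(\mathbf a_\pi)\ge\frac{\iota_0}4\sum_{(x,z)\text{ open}}\Big(\mathbb P_t(C_x)-\frac p8\Big).$$
At least one pair is open, so Lemma 3 completes the proof. ∎

Let $Z_t=\sum_{(x,z)\text{ open}}\mathbb P_t(A_x)$, and let $\chi_t$ be the indicator that all rounds up to $t$ are good. After termination, keep the posterior fixed and let all sums over open pairs be zero. Pairs are never reopened, so $\chi_tZ_t$ is a nonnegative supermartingale.

**Lemma 10.** *If an epoch with $b\ge\Theta n$ starts at time $t_0$, then $\mathbb E_{t_0}[\chi_{t_0+H}Z_{t_0+H}]\le\chi_{t_0}Z_{t_0}/2$.*

*Proof.* Shift time so that $t_0=0$. We may assume that $\chi_0=1$. Use the scan of this epoch throughout, and define
$$\Phi_t=\sum_{(x,z)\text{ open}}\ \sum_S\mathbb P_t\big(C_x,\ R\cup R'\cup\{z\}=S\big)\cdot\tfrac12\log\det\big(\nu^{-2}\,\mathrm{Cov}_t(g_{x,S})\big).$$
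Each covariance here is at least $\nu^2I$. It has at most $3mN$ rows, and its diagonal entries are at most $9$. So each log-determinant factor lies in $[0,mNL]$. By Lemma 8(a), $\mathbb P_0(C_x)\le2\,\mathbb P_0(A_x)$ for open pairs. Hence $\Phi_0\le2mNL\,Z_0$.

The law of the scan given $g$ is fixed during the epoch, so the probabilities in $\Phi_t$ are martingales. Once $\mathbf a_t$ is chosen, each log-determinant factor decreases by exactly $I_t(\boldsymbol Y_{\mathbf a_t};g_{x,S})$. Closing a pair only removes nonnegative terms. Therefore
$$\sum_{t<H}\mathbb E_0J_t(\mathbf a_t)\le\Phi_0\le2mNL\,Z_0.\tag{7}$$

Let $X_t$ be the sum of $\mathbb P_t(A_x\setminus C_x)$ over the pairs that were open at time $0$. This is a nonnegative martingale, and Lemma 8(b) gives $X_0\le Z_0/4$. Since $p<\mathbb P_t(A_x)$ for open pairs, Lemma 9 gives
$$J_t(\mathbf a_t)\ge\frac{\iota_0}8\Big(\frac34\chi_tZ_t-X_t\Big).$$
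This also holds when $\chi_t=0$, because $J_t\ge0$.

Combine this with (7) and the inequality $\mathbb E_0[\chi_tZ_t]\ge\mathbb E_0[\chi_HZ_H]$. We obtain
$$\frac34\,\mathbb E_0[\chi_HZ_H]\le\frac{Z_0}4+\frac{16mNL}{\iota_0H}Z_0\le\frac38Z_0 .\qquad∎$$

### B.5 The final step of the proof of Theorem 1

**(i)** Condition on the round in which a decision is made. The probability that $x$ is discarded and $A_x$ holds is at most $2p$. The same bound holds for the probability that $(x,z)$ is closed in a covering phase and $W_{x,z}$ holds. There are at most $K^2$ such events.

If none of them occurs and $\mathcal G$ holds, then Lemma 1 shows that the returned set is an enclosure. The error probability is therefore at most $2pK^2+\delta_\star\le\delta/2$.

**(ii)** The posterior probabilities that define a good round are nonnegative martingales. By Ville's inequality, the probability that some round is not good is at most
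$$2\,\mathbb P(T_\pi>n)+400\,\delta_\star/p\le2\,\mathbb P(T_\pi>n)+\delta/4 .$$

Let $b$ be the least power of two with $b\ge\Theta n$. Let $t$ be the time at which the last of its $L$ epochs ends. Lemma 10 gives $\mathbb E[\chi_tZ_t]\le2^{-L}K^2$. If a pair is still open after the tests at time $t$, then $Z_t>p$. By Markov's inequality, this happens together with $\chi_t=1$ with probability at most $2^{-L}K^2/p\le\delta/4$.

Up to time $t$, the algorithm has used at most $\Lambda$ batches of each size $1,2,\dots,b$, and $b<2\Theta n$. This amounts to at most $4\Lambda\Theta n$ evaluations in at most $\Lambda\log_2(4\Theta n)$ batches.

The Monte Carlo implementation of Section 6 adds at most $\delta/4$ to the failure probability in each part. The bound $\Lambda\le C^m\kappa^{-4}L^{81}$ follows by substituting the parameters of Section 4.1. ∎

## C The proof of Proposition 1

**(a)** Consider the policy that makes $n$ evaluations, each at the node with the largest posterior variance in any objective. An evaluation at variance $v\le1$ yields information at least $\frac12\log(1+v/\sigma^2)\ge v/(2+2\sigma^2)$. The largest variance never increases, so at the end it is at most $2(1+\sigma^2)\gamma_n/n$.

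By the hypothesis on $n$, all posterior means at the nodes are then within $\epsilon/8$ of the true values, except with probability $\delta_\star/2$. By (1), each $f^j$ stays within $\epsilon/16$ of its value at the node throughout every cell, except with probability $\delta_\star/2$.

On these events, the gaps computed from the posterior means are accurate to within $3/8$ throughout the cells. The cells with estimated gap at most $1$ therefore form a $\frac12$-enclosure. Apply Theorem 1(ii) to this policy.

**(b)** Let $X$ be the vector of values of $\boldsymbol f$ on an $r$-net, and let $|\mathbf a|=T$. The covariance of $\mathbb E[\boldsymbol Y_{\mathbf a}\mid X]$ has rank at most $mQr^{-D}$ and norm at most $mT$. Given $X$, each $f^j(a)$ has variance at most $C_{\boldsymbol k}^2r^{2\alpha}$. Hence
$$I(\boldsymbol Y_{\mathbf a};\boldsymbol f)=I(\boldsymbol Y_{\mathbf a};X)+I(\boldsymbol Y_{\mathbf a};\boldsymbol f\mid X)\le\frac{mQr^{-D}}2\log\Big(1+\frac{mT}{\sigma^2}\Big)+\frac{mTC_{\boldsymbol k}^2r^{2\alpha}}{2\sigma^2}.$$
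Take $r=T^{-1/(D+2\alpha)}$.

**(c)** Let $\mathcal X=[0,1]$ and $f^j(a)=aG^j$, where $G^1,G^2$ are standard Gaussians with correlation $-1/2$. Both assumptions hold, with $\kappa=1/2$. Since $\gamma_T\ge\gamma_1>0$, both earlier bounds are $\Omega(\epsilon^{-2})$.

Put $\lambda=\min_j|G^j|/\epsilon^j$. The gap $\Delta(a)$ equals $\lambda(1-a)$ if both $G^j$ are positive, $\lambda a$ if both are negative, and $0$ otherwise.

Let $\pi$ evaluate the design $1$ exactly $n$ times and form the sample means $\hat G^j$. Put $r_n=\sigma\sqrt{2\log(4/\delta_\star)/n}$. If $|\hat G^j|\ge5r_n$ for both $j$, the policy returns $\{\hat\Delta\le1\}$, where $\hat\Delta$ is the gap computed from $\hat G$. Otherwise it never stops.

Except with probability $\delta_\star$, both errors $|\hat G^j-G^j|$ are at most $r_n$. If $\pi$ stops on this event, then $\hat G^j/G^j\in[3/4,5/4]$, so its answer is a $\frac12$-enclosure. Moreover, each $\hat G^j$ is Gaussian with variance at least $1$, so $\mathbb P(T_\pi>n)\le8r_n$.

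Choose $n=O(\log(1/\delta_\star))$ with $16r_n\le0.1$, and apply Theorem 1(ii). ∎
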